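# Polynomial Representations on Graphs: How Large Must the Degree Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph polynomial dictionary of degree $K$ consists of the powers, up to $K$, of the geodesic distance from every node. On $N$ nodes it has $KN+1$ atoms, but it need not span all graph signals. We study the smallest degree at which it does. This degree is $1$ on unweighted trees and $\log_2N$ on hypercubes, and we show that it can be a power of $N$. For strongly connected unweighted directed graphs, its worst case is $N^{1/2+o(1)}$. For connected unweighted undirected graphs, the worst case is at least of order $N^{1/3}$; when the diameter is at most $D\le N^{1/3}$, it is exactly of order $\min\{D,\sqrt{D\log N}\}$. With arbitrary positive edge lengths, it is of order $N$. In contrast, if an atom may multiply distances from different origins, degree $2\log_3N$ suffices on every connected unweighted undirected graph.

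## I. Introduction

Polynomials are a basic model of smooth signals. Chen, Varma, Singh and Kovačević [1] carry this model to graphs by replacing the monomial $n^k$ with the $k$th power of the distance from an origin. Since a graph has no preferred origin, their dictionary uses all of them. They describe the dictionary as redundant, apply it with degree two to wind and temperature data, and build a piecewise-smooth dictionary from it.

In this paper, we ask when this dictionary is complete: *which degree is needed before every graph signal is a polynomial?* On unweighted trees, degree one suffices, because the distance matrix is nonsingular [2]. Hypercubes need degree $\log_2N$, and on an unweighted graph the diameter always suffices. We know of no earlier study of the question, and of no bounds beyond these immediate ones.

For a single origin, the question is about polynomials with a multiple zero at $1$, and these are well understood [3]–[6]. The difficulty on a graph is that one signal must escape all $N$ origins at once. This includes every auxiliary node introduced to realize a desired distance.

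**Contributions.** We give a graph construction in which the auxiliary origins cancel by symmetry. We use it, together with further arguments, to bound the required degree in four settings.

- *Directed graphs.* For unweighted graphs, the worst case lies between $\Omega(\sqrt N)$ and $O(\sqrt{N\log N})$ (Theorems 1 and 2).
- *Undirected graphs.* Explicit unweighted graphs need degree $\Omega(N^{1/3})$ (Theorem 3). Up to logarithmic factors, this remains true when each node has at most $19$ neighbors (Corollary 1). For diameter at most $D\le N^{1/3}$, the worst case is $\Theta(\min\{D,\sqrt{D\log N}\})$ (Theorem 5).
- *Weighted graphs.* With arbitrary positive edge lengths, the worst case is $\Theta(N)$ (Theorem 6).
- *Several origins.* On unweighted undirected graphs, products of at most $2\log_3N$ distances span all signals (Theorem 7). If such a graph has negative type, the original dictionary is already complete at that degree (Corollary 2).

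For unweighted undirected graphs of unrestricted diameter, we do not close the gap between the exponents $1/3$ and $1/2$.

**Outline of the paper.** Section II fixes the signal model. Section III proves the upper bound and introduces the construction. Sections IV, V and VI treat directed, undirected and weighted graphs. Section VII treats atoms with several origins. Section VIII compares with earlier work and concludes.

## II. Polynomial Signals on Graphs

Let $G$ be a graph with $N\ge2$ nodes, assumed connected if undirected and strongly connected if directed. Let $d(v,u)$ be the length of a shortest path from $v$ to $u$. Edges have length one, except in Section VI. Following [1, Definition 5], the polynomial signals of degree $K$ are

$$\mathrm{PL}(K)=\operatorname{span}\{\mathbf 1,\ d^k(v,\cdot)\ :\ v\text{ a node},\ 1\le k\le K\}\subseteq\mathbb R^N .$$

For directed graphs, reversing all arcs converts this convention to distances toward the origin.

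**Definition 1.** The *completeness degree* $\kappa(G)$ is the smallest $K$ with $\mathrm{PL}(K)=\mathbb R^N$. A nonzero signal orthogonal to $\mathrm{PL}(K)$ is *$K$-hidden*.

Thus $\kappa(G)>K$ exactly when a $K$-hidden signal exists. Such a signal defeats two standard tasks. In approximation, its best approximation from $\mathrm{PL}(K)$ is zero, however many atoms are used. In recovery, its normalized positive and negative parts are probability distributions with disjoint supports whose first $K$ distance moments agree from every node.

On an unweighted graph, the *profile* of a signal $\mathbf x$ at an origin $v$ is

$$F_v(q)=\sum_u x_u\,q^{d(v,u)} .$$

**Lemma 1.** A nonzero signal on an unweighted graph is $K$-hidden if and only if $(1-q)^{K+1}$ divides all its profiles.

*Proof.* The moment $\sum_ux_ud^k(v,u)$ equals $(q\,\frac{d}{dq})^kF_v$ at $q=1$. These values vanish for $0\le k\le K$ exactly when $F_v$ has a zero of order at least $K+1$ at $1$. ∎

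For example, the parity signal on the $D$-dimensional hypercube has profiles $\pm(1-q)^D$, so this graph has $\kappa\ge D$.

## III. Foundations

### A. Upper Bound

We first bound the degree using only the size and the diameter. The polynomial in the proof is a version of the small-error approximation to the OR function of Buhrman, Cleve, de Wolf and Zalka [5].

**Theorem 1 (A sufficient degree).** Every unweighted graph, directed or undirected, with $N$ nodes and diameter $D$ satisfies

$$\kappa(G)\le\min\Big\{D,\ 4\sqrt{D\lceil\ln 2N\rceil}\Big\}.$$

*Proof.* Suppose that a polynomial $p$ has $p(0)=1$ and $|p(r)|\le1/N$ for $r=1,\dots,D$. Then the matrix $[p(d(v,u))]$ is strictly diagonally dominant, hence invertible. Its rows lie in $\mathrm{PL}(\deg p)$, so $\kappa\le\deg p$.

Taking $p(r)=\prod_{j=1}^D(1-r/j)$ gives $\kappa\le D$. We may therefore assume $\ell:=\lceil\ln2N\rceil<D$.

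Let $T_n$ be the $n$th Chebyshev polynomial. For $1\le j<\ell$, put $n_j=\lceil\sqrt{D/j}\,\rceil$ and

$$g_j(r)=T_{n_j}\Big(1-\big(1-\cos\tfrac{\pi}{2n_j}\big)\frac rj\Big).$$

Then $g_j(0)=1$ and $g_j(j)=0$. Since $1-\cos\frac{\pi}{2n_j}\le\frac{\pi^2}{8n_j^2}\le\frac{2j}D$, we also have $|g_j|\le1$ on $[0,D]$.

Next, put $m=\lceil\sqrt{D\ell}\,\rceil$, $s=\sqrt{\ell/D}<1$ and

$$h(r)=\frac{T_m\big(1+2(\ell-r)/D\big)}{T_m(1+2s^2)} .$$

The denominator is at least $\frac12(1+2s)^m\ge\frac12e^{ms}\ge N$. Hence $h(0)=1$ and $|h|\le1/N$ on $[\ell,D]$.

The product $p=h\prod_{j<\ell}g_j$ has the required values, and its degree is at most $3\sqrt{D\ell}+\ell\le4\sqrt{D\ell}$. ∎

### B. Templates and Their Lifts

We now describe the graphs used for the lower bounds.

**Definition 2.** A *template* $\mathcal B$ is an unweighted graph whose nodes are divided into *cells*, *wires* and *masks*, with no arc between two cells. A cell $c$ *sees* a cell $c'\ne c$ when every shortest path from $c$ to $c'$ has only wires as interior nodes.

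To form the *lift* $\widetilde{\mathcal B}$, replace each cell or wire $a$ by a clique on $\{a\}\times\mathbb Z_4$, called its *fiber*. The fiber of a mask is the mask itself. Replace each arc of $\mathcal B$ by the following arcs, in the same direction:

- between wires $w$ and $w'$, join $(w,s)$ with $(w',s)$;
- between a cell $c$ and a wire $w$, join $(c,s)$ with $(w,s)$ and $(w,s+1)$;
- if one end is a mask, join the two fibers completely.

The lift of an undirected template is undirected. Every path of $\mathcal B$ lifts from any node of its first fiber, and fibers are cliques. Hence

$$d_{\mathcal B}(a,b)\le d(\tilde a,\tilde b)\le d_{\mathcal B}(a,b)+1\tag{1}$$

for all nodes $\tilde a,\tilde b$ in the fibers of $a,b$.

Given real weights $y_c$ on the cells, define

$$R_c(q)=y_c-\sum_{c':\ c\text{ sees }c'}y_{c'}\,q^{d_{\mathcal B}(c,c')} .$$

**Lemma 2 (Only the cells impose conditions).** If the weights are not all zero and $(1-q)^K$ divides every $R_c$, then $\kappa(\widetilde{\mathcal B})>K$.

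*Proof.* Let $x_{(c,s)}=(-1)^sy_c$, and let $\mathbf x$ vanish on the fibers of wires and masks.

For $j\in\mathbb Z_4$, consider the map that fixes the masks and acts on cells and wires by

$$(c,s)\mapsto(c,2j-1-s),\qquad (w,t)\mapsto(w,2j-t).$$

It sends $t-s$ to $1-(t-s)$, so it is an automorphism of the lift. It negates $\mathbf x$ and fixes every node $(w,j)$. The profile at each mask and at each $(w,j)$ therefore equals its own negative, and is zero.

Now take an origin $(c,s)$. Its own fiber contributes $(-1)^sy_c(1-q)$ to its profile. Let $c'\ne c$ be a cell and let $r=d_{\mathcal B}(c,c')$. The paths of length $r$ from $(c,s)$ to the fiber of $c'$ are exactly the lifts of shortest paths in $\mathcal B$. There are two cases.

*Some shortest path has an interior node that is not a wire.* Consider the first such node. If it is a mask, the lifts reach the entire next fiber. If it is a cell, the lifts reach the indices $s-1,s,s+1$ there, and again reach the entire next fiber. From then on, they reach every node of each fiber along the path. All four nodes over $c'$ are thus at distance $r$, and their contributions cancel.

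*The cell $c$ sees $c'$.* The lifts reach exactly the indices $s-1,s,s+1$ over $c'$. By (1), the node $(c',s+2)$ is at distance $r+1$. The contribution is $(-1)^sy_{c'}(q^{r+1}-q^r)$.

Summing gives $F_{(c,s)}=(-1)^s(1-q)R_c$. By Lemma 1, $\mathbf x$ is $K$-hidden. ∎

### C. Weights

The explicit constructions use one classical identity. For $K\ge2$, let $n=2K-1$. For $\alpha\in\{0,\dots,n\}$, put

$$\omega_\alpha=(-1)^\alpha\binom n\alpha,\qquad \Theta_\alpha(q)=\sum_{\beta=0}^n\omega_\beta\,q^{(\alpha-\beta)^2}.$$

For $k<K$, the sum $\sum_\beta\omega_\beta(\alpha-\beta)^{2k}$ is an $n$th finite difference of a polynomial of degree less than $n$, so it vanishes. Consequently,

$$(1-q)^K\ \text{ divides }\ \Theta_\alpha(q^\lambda)\quad\text{for every integer }\lambda\ge1.\tag{2}$$

The constant term of $\Theta_\alpha$ is $\omega_\alpha$. A cell of weight $\omega_\alpha$ should therefore see one cell of weight $-\omega_\beta$ at distance $\lambda(\alpha-\beta)^2$, for each $\beta\ne\alpha$.

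## IV. Representations on Directed Graphs

### A. Design

The cells are the triples $c=(\sigma,\alpha,\beta)$ with $\sigma\in\{0,1\}$ and distinct $\alpha,\beta\in\{0,\dots,n\}$. Each has a weight, a depth, an in-label and an out-label:

$$y_c=(-1)^\sigma\omega_\beta,\qquad r(c)=4(\alpha-\beta)^2,\qquad \ell^-(c)=2\alpha+\sigma,\qquad \ell^+(c)=2\beta+1-\sigma .$$

The labels lie in $\{0,\dots,A-1\}$, where $A=4K$, and they satisfy

$$|\ell^+(c)-\ell^-(c)|\le2|\alpha-\beta|+1<r(c).\tag{3}$$

Call $c$ *far* if $r(c)>2A$, and *near* otherwise. Let $L=4n^2$.

**Wires.** For each label $\ell$, take a directed path $w^\ell_1\to\dots\to w^\ell_L$. For each $j\ge2A$, identify the nodes $w_j^\ell$ over all $\ell$. For each cell $c$, add the arcs

$$c\to w_1^{\ell^+(c)},\qquad w^{\ell^-(c)}_{r(c)-1}\to c .$$

**Masks.** Take two directed paths $z^\pm_{-A}\to\dots\to z^\pm_{L+A}$. For each choice of sign, add the arcs

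$$c\to z^\pm_{\pm\ell^+(c)}\quad\text{for all cells},\qquad z^\pm_{r(c)-1\pm\ell^-(c)}\to c\quad\text{for far cells}.$$

A *hop* is a path between distinct cells with no cell in its interior. Delete all wires and masks that lie on no hop.

### B. Properties

**Theorem 2 (Directed graphs need degree of order $\sqrt N$).** For every $K\ge2$, there is a strongly connected unweighted directed graph with at most $256K^2$ nodes and $\kappa>K$.

*Proof.* We list the hops from $c$ to $c'$. Put $\delta=\ell^-(c')-\ell^+(c)$.

- If $c'$ is near, there is no hop unless $\delta=0$. In that case there is one, through wires, of length $r(c')$.
- If $c'$ is far, there is one wire hop of length $r(c')$, and there are two mask hops of lengths $r(c')+1\pm\delta$.

Through the cell $(\sigma,\alpha,\beta)$, the label $2\alpha+\sigma$ leads to the label $2\beta+1-\sigma$. These transitions form a complete bipartite graph minus a perfect matching, with $2K\ge4$ labels on each side. That graph is connected, so the template is strongly connected.

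Every hop from $c$ to $c'$ satisfies

$$\text{length}\ge r(c')-|\ell^-(c')-\ell^+(c)|,\qquad \text{length}>|\ell^+(c')-\ell^+(c)|.\tag{4}$$

The first inequality is read from the list. The second follows from (3) when $c'$ is near. When $c'$ is far, it holds because the length exceeds $A$.

Suppose $\delta=0$. Consider a path from $c$ to $c'$ with at least two hops, and let $c''$ be its last interior cell. By the second inequality in (4), the part up to $c''$ is longer than $|\ell^+(c'')-\ell^+(c)|$. By the first, the last hop has length at least $r(c')-|\ell^+(c)-\ell^+(c'')|$. The path is therefore longer than $r(c')$. Mask hops have length $r(c')+1$. Hence the wire hop is the unique shortest path, and $c$ sees $c'$ at distance $r(c')$.

Suppose $\delta\ne0$. Either there is no wire hop, or some mask hop is no longer than it. In both cases, $c$ does not see $c'$.

Thus $(\sigma,\alpha,\beta)$ sees exactly the cells $(1-\sigma,\beta,\gamma)$ with $\gamma\ne\beta$, and

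$$R_{(\sigma,\alpha,\beta)}(q)=(-1)^\sigma\Theta_\beta(q^4).$$

Lemma 2 and (2) give $\kappa>K$ for the lift.

There are at most $8K^2$ cells, $2A^2+L\le48K^2$ wires and $2(L+2A+1)\le32K^2$ masks. The lift has at most $4(8+48)K^2+32K^2=256K^2$ nodes. ∎

Together with Theorem 1, this determines the worst case for directed graphs up to a factor $O(\sqrt{\log N})$.

## V. Representations on Undirected Graphs

### A. Design

The arcs back to the start of the wires in Section IV would become shortcuts in an undirected graph. We instead arrange the cells around a cycle.

Give each cell a position $\pi(c)\in\mathbb Z_L$, and let $|i-j|_L$ denote cyclic distance. Specify a symmetric set of *links* between distinct cells. A *cover* is a family of sets of cells $U_1,\dots,U_m$ such that two distinct cells lie in a common $U_t$ if and only if they are not linked.

**Lemma 3 (Realizing prescribed links).** Let $L\ge3$. Given $C$ cells and a cover by $m$ sets, there is an undirected template in which two cells see each other exactly when they are linked, and

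$$d_{\mathcal B}(c,c')=2+|\pi(c)-\pi(c')|_L\qquad(c\ne c').$$

Its lift has $(m+4)L+4C$ nodes and diameter at most $L/2+3$.

*Proof.* Take the Cartesian product of the cycle $\mathbb Z_L$ with the complete graph on $\{0,\dots,m\}$. The nodes $(i,0)$ are wires and the others are masks. Join $c$ to $(\pi(c),0)$, and to $(\pi(c),t)$ whenever $c\in U_t$.

Only the edges inside a layer $\mathbb Z_L\times\{t\}$ change the position. A path from $c$ to $c'$ therefore has length at least $2+|\pi(c)-\pi(c')|_L$, with equality exactly when its interior is a shortest path within one layer. Layer $0$ always provides such a path. Layer $t\ge1$ does so exactly when $c,c'\in U_t$.

The node count is immediate. The template has diameter at most $L/2+2$, and (1) bounds the diameter of the lift. ∎

### B. Graphs of a Given Size

The size of the cover controls the size of the graph. We keep it small by testing the links modulo small numbers.

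**Theorem 3 (Undirected graphs need degree at least of order $N^{1/3}$).** For every $K\ge2$, there is a connected unweighted undirected graph with $O(K^3)$ nodes, diameter $O(K^2)$ and $\kappa>K$.

*Proof.* For $p=2,3,5,7$, let $\mu_p$ be the smallest power of $p$ that is at least $\sqrt{2n}$. Put $L=\mu_2\mu_3\mu_5\mu_7$, so that $4n^2\le L\le840n^2$.

The cells are the triples $(\sigma,i,\alpha)\in\{0,1\}\times\mathbb Z_L\times\{0,\dots,n\}$, with position $i$ and weight $(-1)^\sigma\omega_\alpha$. Link $(0,i,\alpha)$ with $(1,j,\beta)$ when $\alpha\ne\beta$ and

$$j-i\equiv2(\alpha-\beta)^2-2\pmod L.\tag{5}$$

We use three kinds of covering sets:

- for each $\sigma$, all cells with first coordinate $\sigma$;
- for each $\alpha$, all cells with third coordinate $\alpha$;
- for each $p$ and each $(i_0,\alpha_0)\in\mathbb Z_{\mu_p}^2$, the cells $(0,i,\alpha)$ with $(i,\alpha)\equiv(i_0,\alpha_0)\pmod{\mu_p}$, together with the cells $(1,j,\beta)$ such that $j-i_0\not\equiv2(\alpha_0-\beta)^2-2\pmod{\mu_p}$.

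None of these sets contains a link. If (5) fails, then it fails modulo some $\mu_p$, so the sets form a cover. Their number is $2+2K+\sum_p\mu_p^2=O(K)$.

Apply Lemma 3. The right side of (5) lies in $[0,L/2)$. Each cell $(\sigma,i,\alpha)$ thus sees, for every $\beta\ne\alpha$, exactly one cell of weight $-(-1)^\sigma\omega_\beta$, at distance $2(\alpha-\beta)^2$. Hence $R_c(q)=(-1)^\sigma\Theta_\alpha(q^2)$, and Lemma 2 gives $\kappa>K$.

There are $4KL$ cells, so Lemma 3 gives the stated size and diameter. ∎

Nodes with many neighbors are not essential.

**Corollary 1.** For every $K\ge2$, there is a connected unweighted undirected graph with $O(K^3\log^5K)$ nodes, at most $19$ neighbors per node, and $\kappa>K$.

*Proof.* Use as moduli the first primes, stopping when their product $L$ reaches $4n^2$. By Chebyshev's estimate, these primes are $O(\log K)$, and so $L=O(K^2\log K)$. Use the cells, weights, links and cover of Theorem 3, with $2(\alpha-\beta)^2-1$ on the right side of (5). There are $m=O(K)$ covering sets, and each cell lies in $O(\log^3K)$ of them. Choose $h=O(\log K)$ with $2^h\ge\max\{4K,m\}$.

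Take disjoint cycles of length $4hL$, indexed by $t=0,\dots,m$. Create a node $a_{c,t}$ whenever $t=0$ or $c\in U_t$. In the following list, a *tree* is a rooted tree with at most two children per node and all leaves at depth $h$. Add:

1. for each $i$ and $t$, a tree rooted at node $4hi$ of cycle $t$, whose leaves are the nodes $a_{c,t}$ with $\pi(c)=i$, if there are any;
2. for each $c$, a path of length $h$ from $c$ to $a_{c,0}$, and a tree rooted at $c$ whose leaves are the nodes $a_{c,t}$ with $t\ge1$;
3. for each $i$, a tree with a new root whose leaves are the cells at position $i$.

The wires are the nodes of cycle $0$, of its trees in item 1, and of the paths in item 2, excluding the cells. All other non-cell nodes are masks.

Two cells at the same position are not linked. They do not see each other, since item 3 joins them in at most $2h$ steps and every wire path between them is longer.

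A path between cells at different positions $i,j$ uses at least $4h|i-j|_L$ cycle edges and at least $4h$ other edges. Equality holds exactly when it goes directly to one cycle through some $a_{c,t}$, follows that cycle along a shortest path, and leaves through $a_{c',t}$. As in Lemma 3, the cells see each other exactly when they are linked. Their distance is then $8h(\alpha-\beta)^2$, so $R_c(q)=\pm\Theta_\alpha(q^{8h})$, and Lemma 2 applies.

Each template node has at most four neighbors, so each node of the lift has at most $4\cdot4+3=19$. The cycles have $O(mhL)$ nodes in total. The trees and paths have $O(h)$ nodes for each $a_{c,t}$. The total is $O(K^3\log^5K)$. ∎

### C. Graphs of a Given Diameter

To match Theorem 1, including its logarithm, we show that any real polynomial with constant term one and a multiple zero at $1$ yields a graph that needs a high degree. Links are symmetric and unweighted, so we first convert real coefficients into symmetric integer matrices.

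**Lemma 4.** Let $A\ge2$ be an integer, and let $\rho_0,\dots,\rho_k$ be integers with $|\rho_a|\le A2^k$. There is a symmetric integer matrix $E$, indexed by $0,\dots,k$, with

$$|E_{ab}|\le2A+1,\qquad\sum_{b=0}^kE_{ab}2^b=\rho_a .$$

*Proof.* We use induction on $k$; the case $k=0$ is clear. For $b<k$, set

$$E_{kb}=E_{bk}=\lfloor\rho_b/2^k\rfloor+\epsilon_b,\qquad\epsilon_b\in\{0,1\}.$$

By binary expansion, we can choose the $\epsilon_b$ so that $\rho_k-\sum_{b<k}E_{kb}2^b$ is divisible by $2^k$. Let $E_{kk}$ be the quotient. Then $|E_{kb}|\le A+1$ for $b<k$, and $|E_{kk}|\le2A+1$.

For $b<k$, the remaining targets satisfy $|\rho_b-2^kE_{bk}|\le2^k\le A2^{k-1}$. The induction hypothesis supplies the rest of $E$. ∎

**Theorem 4 (From one origin to all origins).** Let $n,M,K\ge1$ be integers. Let $P$ be a real polynomial of degree at most $n$, with $P(0)=1$ and all coefficients at most $M$ in magnitude, and suppose that $(1-q)^K$ divides $P$. Then there is a connected unweighted undirected graph with $O(n^2KM)$ nodes, diameter at most $2n+3$ and $\kappa>K$.

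*Proof.* Write $P=(1-q)^KQ$. For $0\le a\le K$, round each coefficient of $2^aQ$ to a nearest integer, and multiply the result by $(1-q)^K$. We obtain an integer polynomial $f_a$ of degree at most $n$, with $f_a(0)=2^a$. Its coefficients are at most $2^aM+2^{K-1}\le2^K(M+1)$ in magnitude.

Apply Lemma 4 to the coefficients of each power $q^r$. It gives symmetric integer matrices $E^{(1)},\dots,E^{(n)}$, with entries at most $J=2M+3$ in magnitude, such that

$$f_a(q)=2^a+\sum_{r=1}^nq^r\sum_{b=0}^KE^{(r)}_{ab}2^b .$$

Let $L=4n$. The cells are the tuples

$$(\sigma,i,a,\tau,k)\in\{0,1\}\times\mathbb Z_L\times\{0,\dots,K\}\times\{\pm1\}\times\mathbb Z_J,$$

with position $i$ and weight $\tau2^a$. For $1\le r\le n$, link $(0,i,a,\tau,k)$ with $(1,i+2r-2,b,\tau',k+\nu)$ whenever

$$\tau\tau'E^{(r)}_{ab}<0\quad\text{and}\quad1\le\nu\le|E^{(r)}_{ab}| .$$

For the cover, take the two sets of cells with a fixed $\sigma$. In addition, for each cell with $\sigma=0$, take that cell together with all cells with $\sigma=1$ that are not linked to it. There are $O(nKM)$ cells and $O(nKM)$ covering sets, so Lemma 3 gives the stated size and diameter.

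Consider a cell with indices $a,\tau$ and either value of $\sigma$. Since $E^{(r)}$ is symmetric, for each $r$ and $b$ this cell sees exactly $|E^{(r)}_{ab}|$ cells of index $b$ at distance $2r$. Each has weight $-\tau\operatorname{sgn}(E^{(r)}_{ab})2^b$. Therefore $R_c(q)=\tau f_a(q^2)$, which is divisible by $(1-q)^K$. Lemma 2 completes the proof. ∎

We combine this with a result of Borwein, Erdélyi and Kós [3], restated in [4]. For all integers $n,M\ge1$, there is a polynomial of degree at most $n$, with constant term $1$ and coefficients of modulus at most $M$, whose zero at $1$ has multiplicity at least

$$\min\Big\{\tfrac16\sqrt{n(1+\ln M)}-1,\ n\Big\}.\tag{6}$$

Taking real parts of the coefficients, we may assume that the polynomial is real.

**Theorem 5 (The worst case for a given diameter).** Let $N\ge2$ and $1\le D\le N^{1/3}$ be integers. Among connected unweighted undirected graphs with at most $N$ nodes and diameter at most $D$, the largest completeness degree is

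$$\Theta\big(\min\{D,\sqrt{D\log N}\}\big),$$

with absolute constants.

*Proof.* Theorem 1 gives the upper bound. If $D\le\log_2N$, the $D$-dimensional hypercube gives the lower bound. If $N$ is below an absolute constant, a single edge gives it.

Otherwise, put

$$n=\lfloor D/4\rfloor,\qquad M=\lfloor N^{1/8}\rfloor,\qquad K=\min\Big\{\big\lfloor\tfrac16\sqrt{n\ln M}\big\rfloor-1,\ n\Big\}.$$

Since $D>\log_2N$ and $N$ is large, $K=\Theta(\sqrt{D\log N})$. By (6) and Theorem 4, there is a graph with $\kappa>K$ and diameter at most $2n+3\le D$. Its number of nodes is

$$O\big(D^{5/2}N^{1/8}\sqrt{\log N}\big)=O\big(N^{23/24}\sqrt{\log N}\big),$$

which is at most $N$ for large $N$. ∎

## VI. Representations on Weighted Graphs

We now allow arbitrary positive edge lengths. The distances can then be tuned continuously, and the square-root bound fails.

**Theorem 6 (Weighted graphs need linear degree).** Every connected undirected graph with $N$ nodes and positive edge lengths has $\kappa\le N-1$. For every positive multiple $N$ of $8$, some such graph has $\kappa\ge N/4$.

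*Proof.* The distances from a node take at most $N-1$ nonzero values. A polynomial vanishing at these values, and not at zero, produces the impulse at that node. This proves the upper bound.

For the lower bound, let $m=N/4$, which is even. Decompose the complete graph on $\{1,\dots,m\}$ into $m-1$ perfect matchings. Fix distinct numbers $\rho_1,\dots,\rho_{m-1}\in(2,3)$.

The nodes are the pairs $(a,s)\in\{1,\dots,m\}\times\mathbb Z_4$, and the signal is $x_{(a,s)}=(-1)^s$. For parameters $\tau$ and $\delta_1,\dots,\delta_{m-1}$, set

$$d\big((a,s),(b,t)\big)=\begin{cases}\tau\,|s-t|_4,&a=b,\\ \rho_j+(-1)^{s+t}\delta_j,&\{a,b\}\text{ lies in matching }j.\end{cases}$$

The signal sums to zero. For $k\ge1$, its $k$th distance moment from $(a,s)$ is $(-1)^s\Phi_k$, where

$$\Phi_k(\tau,\boldsymbol\delta)=(2^k-2)\tau^k+2\sum_{j=1}^{m-1}\big[(\rho_j+\delta_j)^k-(\rho_j-\delta_j)^k\big].$$

At $(\tau,\boldsymbol\delta)=(0,\mathbf 0)$, the functions $\Phi_1,\dots,\Phi_{m-1}$ and their derivatives in $\tau$ vanish. Their Jacobian in $\boldsymbol\delta$ is $[4k\rho_j^{k-1}]$, an invertible scaled Vandermonde matrix. By the implicit function theorem, $\Phi_1=\dots=\Phi_{m-1}=0$ has a solution with $\boldsymbol\delta=O(\tau^2)$.

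For small $\tau>0$, all distances between different groups of four lie in $(2,3)$, and $2|\delta_j|\le\tau$. These conditions give the triangle inequality. Hence $d$ is the geodesic distance of the complete graph with these edge lengths. The signal is $(m-1)$-hidden, so $\kappa\ge m$. ∎

## VII. Representations with Several Origins

Every atom of $\mathrm{PL}(K)$ measures distance from a single origin. On unweighted undirected graphs, this restriction is what makes a large degree necessary. Consider instead the *mixed atoms* $\prod_{i=1}^kd(v_i,\cdot)$, of degree $k\ge0$, whose origins may differ.

**Theorem 7 (Mixed atoms need only logarithmic degree).** On every connected unweighted undirected graph, the mixed atoms of degree at most $2\log_3N$ span $\mathbb R^N$. On bipartite graphs, degree $\log_2N$ suffices, and hypercubes require it.

*Proof.* For an edge $uw$, the function $g_{uw}=d(u,\cdot)-d(w,\cdot)$ takes values in $\{-1,0,1\}$. We claim that, for every nonempty node set $S$, some polynomial in these functions, of degree at most $2\log_3|S|$, is nonzero at exactly one node of $S$.

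This is clear if $|S|=1$. Otherwise, take distinct $u,u'\in S$, and let $w$ follow $u$ on a shortest path to $u'$. Then $g_{uw}(u)=-1$ and $g_{uw}(u')=1$, so $g_{uw}$ takes $j\in\{2,3\}$ values on $S$.

A polynomial of degree $j-1$ in $g_{uw}$ equals, on $S$, the indicator of its smallest level set. That set has at most $|S|/j$ nodes. Since $j-1\le2\log_3j$, induction proves the claim.

Applying the claim to the support of a nonzero signal shows that the signal is not orthogonal to all the mixed atoms in question.

On a bipartite graph, $g_{uw}$ never vanishes, so $j=2$ at each step and degree $\log_2N$ suffices. On a hypercube, distances are affine in the binary coordinates. Mixed atoms of degree below $\log_2N$ are therefore orthogonal to parity. ∎

A graph has *negative type* if $d(u,v)=\|\mathbf z_u-\mathbf z_v\|_2^2$ for some Euclidean vectors $\mathbf z_u$. Examples are trees, cycles and their Cartesian products, including grids. On these graphs, the original atoms already generate the products used above.

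**Corollary 2.** Every connected unweighted undirected graph of negative type has $\kappa\le2\log_3N$. If it is also bipartite, then $\kappa\le\log_2N$.

*Proof.* The functions $g_{uw}$ are affine in $\mathbf z$. By the proof of Theorem 7, it suffices to show that a signal $\mathbf x\perp\mathrm{PL}(K)$ is orthogonal to all polynomials in $\mathbf z$ of degree at most $K$. We use an argument of Micchelli [7].

The assertion holds in degree zero. Suppose that it holds below degree $k\le K$, and put $\xi_{a,c}=\sum_ux_u\|\mathbf z_u\|^{2a}\mathbf z_u^{\otimes c}$. Then

$$0=\sum_{u,v}x_ux_vd^k(u,v)=\sum_{a+b+c=k}\frac{k!}{a!\,b!\,c!}(-2)^c\langle\xi_{a,c},\xi_{b,c}\rangle .$$

If $a<b$, then $2a+c<k$, so $\xi_{a,c}=0$. The case $b<a$ is symmetric. Only the terms with $a=b$ remain, and each is a squared norm with a coefficient of sign $(-1)^k$. They all vanish. In particular $\xi_{0,k}=0$, which is the assertion in degree $k$. ∎

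## VIII. Conclusions

Earlier work close to this question falls into three groups.

- **Distance matrices.** The theorem of Graham and Pollak [2] settles degree one on trees. Micchelli [7] relates powers of squared Euclidean distances to ordinary polynomials, which is the step we use in Corollary 2. The matrix $[q^{d(u,v)}]$ that produces our profiles also defines the magnitude of a graph [8].

- **Multiple zeros and approximate degree.** The order $\sqrt{n\log M}$ for a single polynomial is due to Borwein, Erdélyi and Kós [3], [4], and the polynomial in Theorem 1 follows [5]. Alternating binomial weights placed at squares appear in Špalek's dual polynomial [6], which builds on ideas of Buhrman and Szegedy. These results concern one profile. Theorems 2–5 obtain the cancellation from every node of a graph simultaneously. The modular cover in Theorem 3 is a standard fingerprinting device from communication complexity [9].

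- **Measures determined by balls.** Davies [10] constructed distinct probability measures on a compact metric space that agree on all closed balls; see [11] for recent work. On a finite space, balls always determine a measure. Our results are a finite counterpart, in which we count how many distance moments are needed to do so.

We studied the degree at which the graph polynomial dictionary of [1] represents every signal. On unweighted graphs, its worst case is a power of the number of nodes. We determined the exponent for directed graphs, the order of growth for undirected graphs of diameter at most $N^{1/3}$, and the order of growth for weighted graphs. On unweighted undirected graphs, mixing origins reduces the degree to logarithmic order. We leave open the exact exponent for unweighted undirected graphs of unrestricted diameter, which lies between $1/3$ and $1/2$, and the behavior on planar graphs.

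## References

[1] S. Chen, R. Varma, A. Singh, and J. Kovačević, "Signal representations on graphs: Tools and applications," arXiv:1512.05406, 2015.

[2] R. L. Graham and H. O. Pollak, "On the addressing problem for loop switching," *Bell Syst. Tech. J.*, vol. 50, pp. 2495–2519, 1971.

[3] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, pp. 22–46, 1999.

[4] P. Borwein, T. Erdélyi, and G. Kós, "The multiplicity of the zero at 1 of polynomials with constrained coefficients," *Acta Arith.*, vol. 159, pp. 387–395, 2013.

[5] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proc. 40th IEEE Symp. Found. Comput. Sci.*, 1999, pp. 358–368.

[6] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[7] C. A. Micchelli, "Interpolation of scattered data: Distance matrices and conditionally positive definite functions," *Constr. Approx.*, vol. 2, pp. 11–22, 1986.

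[8] T. Leinster, "The magnitude of a graph," *Math. Proc. Cambridge Philos. Soc.*, vol. 166, pp. 247–264, 2019.

[9] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[10] R. O. Davies, "Measures not approximable or not specifiable by means of balls," *Mathematika*, vol. 18, pp. 157–160, 1971.

[11] A. van Delft, "Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces," arXiv:2610.25698, 2026.
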